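# When one correlation function reveals the ramp: time scales in random matrix dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Dynamical correlation functions of random matrix models have a ramp on average, but in one sample it lies under a much larger noise. We determine how long one sample must be observed for the ramp to appear, for bounded observables at infinite temperature in dimension $N$. With Haar eigenvectors and any fixed spectrum, $n$ readings of the correlation function are jointly Gaussian up to $O(n\log N/N)$ in total variation, provided an explicit covariance matrix is uniformly non-degenerate. In the GOE and the GUE, for $1\ll\ell\ll t\le N^{1-\varepsilon}$, a Gaussian time average of width $\ell$ around $t$ agrees with that of the spectral form factor, to the precision of the ramp, if and only if $\ell t^2\gg N^2$. In the CUE we find the asymptotic joint law of the first $T=o(N/\log N)$ values. No function of these values can tell the CUE from equally spaced levels when $T\ll N^{2/3}$, while a weighted time average can for $N^{2/3}\ll T\ll N/\log N$. More generally, against spectra whose rescaled form factor takes independent bounded values with a common law, a first discrepancy in the $k$-th moment becomes visible at $T\asymp N^{2k/(2k+1)}$. We compute each crossover exactly.**

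## 1 Introduction

The ramp of the Spectral Form Factor (SFF) is a standard signature of random matrix level statistics. The SFF of one Hamiltonian oscillates erratically, but the oscillations are only as large as the ramp, and a short time average removes them [2]. Two-time correlation functions inherit the ramp after an ensemble average [3–5].

Bouverot-Dupuis, Pappalardi, Kurchan, Polkovnikov and Foini [1] pointed out that the two quantities behave very differently in a single sample. The matrix elements of the observable add a noise of order $1/N$, far above a ramp of order $t/N^2$. In their simulations, smoothing in time recovers the ramp of the SFF but not that of the correlation function.

In this work we ask whether the ramp can be recovered from one correlation function *by any procedure*, and from which time on. A first guess is easy. If the noise is white, averaging $T$ values lowers it to $1/(N\sqrt T)$, which meets the ramp at $T\sim N^{2/3}$. However, the noise is a deterministic function of the levels and eigenvectors, and a nonlinear statistic might extract information from it much earlier. Excluding this requires the joint law of a growing number of values, in total variation.

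Our main result gives this law for the Circular Unitary Ensemble (CUE). Up to an error $O(T\log N/N)$ in total variation, the normalised correlation function satisfies

$$
N\Gamma(t)=\xi_t+\frac tN\,y_t ,\qquad t=1,\dots,T, \tag{1}
$$

where the $\xi_t$ are standard Gaussians, the $y_t$ are exponential variables of mean one, and all are independent. From Eq. (1) we derive the time scales

$$
N^{2/3}\ll N^{4/5}\ll N^{6/7}\ll\cdots ,
$$

whose exponents approach that of the Heisenberg time. The ramp becomes visible at the first, the variance of its erratic oscillations at the second, and so on. We also establish the first scale in the Gaussian ensembles used in [1]: for time averages in the GOE and the GUE, and as a barrier to all statistics of integer-time readings past the dip in the GUE.

Time averaging as a substitute for ensemble averaging was considered in [3, 4, 6], and the size of the noise was studied in [7, 8]. Recent work treats averaged late-time correlators in the SYK model and within the Eigenstate Thermalisation Hypothesis (ETH) [9, 10]. Gaussian fluctuations of a *fixed* number of values follow from second-order freeness [11], and were proved for Wigner matrices by Reker [12]. For the eigenvalues alone, Johansson and Lambert [13] obtained a Gaussian approximation of $T\ll N^{2/3}$ CUE traces in Wasserstein distance. These results do not determine what can be inferred from a long record of a correlation function.

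Our proofs build on Stein's method for approximate eigenfunctions of the Laplacian [14, 15], integration by parts as a route to total variation [16], the splitting of a Fermi sea into two branches [17], and moment matching for Gaussian mixtures [18].

Section 2 treats an arbitrary spectrum and then the Gaussian ensembles. Section 3 proves Eq. (1), derives the time scales, and extends them to observables with an ETH frequency profile.

## 2 Random matrix Hamiltonians

### 2.1 Two-time correlations at fixed spectrum

Let $H=V\,\mathrm{diag}(E_1,\dots,E_N)V^\dagger$, where $V$ is independent of the levels and Haar distributed on $O(N)$ ($\beta=1$) or $U(N)$ ($\beta=2$). Write $\langle\bullet\rangle=\mathrm{Tr}(\bullet)/N$. The observable $A$ is a deterministic Hermitian matrix, real if $\beta=1$, with

$$
\langle A\rangle=0,\qquad \langle A^2\rangle=1,\qquad \|A\|\le a .
$$

A Pauli matrix on one site is an example. Throughout, $N$ is large, and $K,c>0$ and the implicit constants depend only on $a$ and other fixed parameters.

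Let $A_{ij}$ denote the matrix elements in the energy basis, and let $b=2/\beta-1$. The correlation function, its shifted version from [1], and the SFF are

$$
C(t)=\frac1N\sum_{i,j}|A_{ij}|^2\cos t(E_i-E_j),\qquad \Gamma(t)=C(t)-\frac bN,\qquad S(t)=\frac{|Z_t|^2}{N^2},
$$

where $Z_t=\sum_je^{itE_j}$. Let $w_t$ be the diagonal matrix with entries $w_{t,j}=\mathrm{Re}(\bar Z_te^{itE_j})/N-S(t)$. It satisfies $\langle w_t\rangle=0$ and $\langle w_t^2\rangle\le S(t)$. With $\kappa_4=\langle A^4\rangle-2$, define

$$
\Sigma(s,t)=\frac2\beta\Big[S(s-t)+S(s+t)-2S(s)S(t)+4\kappa_4\langle w_sw_t\rangle\Big]. \tag{2}
$$

A *reading* is an average $\Gamma(h)=\int\Gamma\,dh$ over a probability measure $h$ on the time axis, possibly a point mass. We define $S(h)$ and $\Sigma(h,h')$ in the same way. The total variation distance $d_{\rm TV}$ is the largest difference between the probabilities that two laws give to one event.

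**Theorem 1.** *Fix any levels and any probability measures $h_1,\dots,h_n$. Suppose that the matrix $\Sigma=(\Sigma(h_k,h_l))$ satisfies $\Sigma\ge\lambda I$, with $0<\lambda\le1$. Then the vector $X_k=N\Gamma(h_k)-(N-b)S(h_k)$ obeys*

$$
d_{\rm TV}\big(X,\mathcal N(0,\Sigma)\big)\le K\,\frac{n\log N}{\lambda N}.
$$

*Proof.* For $\beta=1$ we may take $V\in SO(N)$, since the sign of an eigenvector does not affect $C$. We work in the energy basis. Steps 1 and 2 are written for point masses. Their bounds are uniform in time, so they extend to readings by integration.

*Step 1: the correlation function is almost an eigenfunction.* Let $L_\alpha$ be a Hilbert–Schmidt orthonormal basis of the Lie algebra. The corresponding derivatives act as $\partial_\alpha A=[A,L_\alpha]$, and the Laplacian is $\Delta=\sum_\alpha\partial_\alpha^2$. The completeness relation

$$
\sum_\alpha L_\alpha ML_\alpha=\frac\beta2\big(bM^{\mathsf T}-\mathrm{Tr}M\big)
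$$

gives $\Delta A=-\beta NA$ and $\Delta(A^2-1)=-\beta N(A^2-1)$. Put

$$
U=\mathrm{diag}(e^{itE_j}),\qquad Q_t=NC(t)=\mathrm{Tr}(AUAU^\dagger),\qquad Y_t=\mathrm{Tr}(w_tA^2).
$$

Then $\Delta Y_t=-\beta NY_t$ and $\Delta Q_t=-2\beta NQ_t+2\sum_\alpha\mathrm{Tr}([A,L_\alpha]U[A,L_\alpha]U^\dagger)$. Expanding the commutators yields

$$
\frac{\Delta Q_t}{2\beta}=-NQ_t+b(N-Q_t)-|\mathrm{Tr}\,UA|^2+\mathrm{Re}\big(\bar Z_t\,\mathrm{Tr}\,UA^2\big).
$$

The last term equals $N^2S(t)+NY_t$. Hence $\Phi_t=(Q_t+2Y_t)/(2\beta N)$ satisfies the exact identity

$$
-\Delta\Phi_t=X_t+r_t,\qquad r_t=\frac{b\,(Q_t-NS(t))+|\mathrm{Tr}\,UA|^2}{N}. \tag{3}
$$

Both groups obey the Poincaré inequality $\mathrm{Var}F\le (K/N)\,\mathbb E|\nabla F|^2$ [19]. If $F$ is the trace of a word of bounded length in $A$ and in fixed matrices of bounded norm, then $|\nabla F|^2=O(N)$, so $\mathrm{Var}F=O(1)$. Applying the inequality to $|F-\mathbb EF|^2$ bounds the fourth central moment as well. We have $\mathbb E\,\mathrm{Tr}\,UA=0$, and the expectation of Eq. (3) gives $\mathbb EQ_t=NS(t)+O(1)$. Therefore $\mathbb E\,r_t^2=O(N^{-2})$.

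*Step 2: the covariance.* Set $W^t_{ij}=\cos t(E_i-E_j)$ and $W'_{ij}=W^s_{ij}+w_{s,i}+w_{s,j}$, so that $2\beta N\Phi_s=\sum W'_{ij}|A_{ij}|^2$. For real symmetric $W$, the gradient of $\sum W_{ij}|A_{ij}|^2$ is $2[A,W\circ A]$, where $\circ$ is the entrywise product. Thus

$$
\tau_{st}:=\nabla\Phi_s\cdot\nabla X_t=\frac{2}{\beta N}\sum_{i,j,k,l}A_{ij}A_{jk}A_{kl}A_{li}\,F_{ijkl},\qquad F_{ijkl}=(W'_{jk}-W'_{ij})(W^t_{kl}-W^t_{li}).
$$

The function $F$ is a sum of boundedly many products of bounded one-index functions. So $N\tau_{st}$ is a sum of traces as in Step 1, and $\mathrm{Var}\,\tau_{st}=O(N^{-2})$.

For such $F$, the leading order of the Weingarten expansion [20] is the freeness formula

$$
\frac1N\,\mathbb E\sum A_{ij}A_{jk}A_{kl}A_{li}F_{ijkl}=\kappa_4\,\mathrm{av}F+\mathrm{av}F|_{i=k}+\mathrm{av}F|_{j=l}+O(1/N),
$$

where av is the average over the free indices. Since $\mathrm{av}_jW^t_{ij}=S(t)+w_{t,i}$, the three averages are, in order,

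$$
4\langle w_sw_t\rangle,\qquad 0,\qquad S(s-t)+S(s+t)-2S(s)S(t).
$$

It follows that $\mathbb E(\tau_{st}-\Sigma(s,t))^2=O(N^{-2})$.

*Step 3: smoothed test functions.* We may assume $n/\lambda\le N$. Multiply the vectors $X,\Phi,r$ by $\Sigma^{-1/2}$, transform $\tau$ accordingly, and keep the same names. Then

$$
\delta:=\mathbb E\|\tau-I\|_{\rm HS}+\mathbb E|r|\le\frac{Kn}{\lambda N}.
$$

Let $\varphi$ be continuous with $|\varphi|\le1$. Set $\varphi_u(x)=\mathbb E\varphi(e^{-u}x+\sqrt{1-e^{-2u}}\,\xi)$, where $\xi$ is a standard Gaussian vector. Bessel's inequality for Hermite polynomials of degrees one and two gives

$$
|\nabla\varphi_u|\le(e^{2u}-1)^{-1/2},\qquad \|\nabla^2\varphi_u\|_{\rm HS}\le\sqrt2\,(e^{2u}-1)^{-1}.
$$

We have $\partial_u\varphi_u=\sum_k(\partial_k^2-x_k\partial_k)\varphi_u$. Integrating Eq. (3) by parts on the group,

$$
\frac{d}{du}\mathbb E\varphi_u(X)=\mathbb E\Big[\sum_{k,l}(I-\tau)_{kl}\,\partial_k\partial_l\varphi_u(X)+r\cdot\nabla\varphi_u(X)\Big].
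$$

Integration from $u\le1/2$ to infinity gives

$$
|\mathbb E\varphi_u(X)-\mathbb E\varphi(\xi)|\le K\delta\log(1/u). \tag{4}
$$

*Step 4: removing the smoothing.* Let $\chi\in[0,1]$ be a fixed smooth function of $\|\tau-I\|_{\rm HS}^2$, equal to $1$ when the norm is below $1/4$ and to $0$ when it is above $1/2$. Then $\mathbb E(1-\chi)\le4\delta$.

The vector fields $\mathcal V_k=\chi\sum_j(\tau^{-1})_{kj}\nabla\Phi_j$ satisfy $\mathcal V_k\cdot\nabla X_l=\chi\delta_{kl}$. Hence

$$
\mathbb E[\chi\,\partial_k^2\varphi_u(X)]=-\mathbb E[\partial_k\varphi_u(X)\,\mathrm{div}\mathcal V_k].
$$

The functions $X,\Phi$ and their first two derivatives are bounded by $N^K$, and $\|\tau^{-1}\|\le2$ on the support of $\chi$. So $\mathrm{div}\mathcal V_k$ is also polynomially bounded, and $|\frac d{du}\mathbb E[\chi\varphi_u(X)]|\le N^Ku^{-1/2}$. Consequently

$$
|\mathbb E\varphi(X)-\mathbb E\varphi_u(X)|\le8\delta+2N^K\sqrt u .
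$$

Take $u=N^{-2K-2}$ and add Eq. (4). ∎

We will combine Theorem 1 with a standard consequence of Pinsker's inequality: if $\Sigma^0\ge cI$, then

$$
d_{\rm TV}\big(\mathcal N(m,\Sigma),\mathcal N(m^0,\Sigma^0)\big)\le K\big(|m-m^0|+\|\Sigma-\Sigma^0\|_{\rm HS}\big). \tag{5}
$$

### 2.2 Time averages in the GOE and the GUE

Now let $H$ have density proportional to $\exp(-\beta N\,\mathrm{Tr}H^2/4)$, with limiting density of states $p(E)=\sqrt{4-E^2}/2\pi$. As in the figures of [1], we smooth with a Gaussian kernel.

**Theorem 2.** *Let $h$ be the Gaussian law of mean $t$ and standard deviation $\ell$, where $1\ll\ell\ll t\le N^{1-\varepsilon}$ and $\varepsilon>0$ is fixed. Then, in total variation,*

$$
N\sqrt\ell\,\big(\Gamma(h)-S(h)\big)\longrightarrow\mathcal N\Big(0,\frac{16}{3\pi^{3/2}\beta}\Big).
$$

*In particular, $\Gamma(h)-S(h)=o(t/N^2)$ in probability if and only if $\ell t^2/N^2\to\infty$.*

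*Proof.* With probability tending to one, the distribution function of the levels is uniformly within $N^{-1+\varepsilon/2}$ of that of $p$ [21]. We condition on such levels.

The kernel of the reading is $W(\omega)=\cos(t\omega)e^{-\ell^2\omega^2/2}$. Both $W$ and $W^2$ have variation $O(t/\ell)$ on $\mathbb R$. Replacing an average of either function over the levels by an integral against $p$ therefore costs $o(1/\ell)$. It follows that $\mathrm{av}_jW(E_i-E_j)=O(1/\ell)$ uniformly in $i$, so $S(h)$ and $\int w_s\,dh(s)$ are $O(1/\ell)$. Equation (2) becomes

$$
\Sigma(h,h)=\frac4\beta\int W(\omega)^2\,(p*p)(\omega)\,d\omega+o(1/\ell)=\frac4\beta\cdot\frac{\sqrt\pi}{2\ell}\cdot\frac{8}{3\pi^2}+o(1/\ell),
$$

where we used $(p*p)(0)=8/3\pi^2$ and the Riemann–Lebesgue lemma. Theorem 1 applies with error $O(\ell\log N/N)$. The term $bS(h)$ is negligible compared with $\ell^{-1/2}$. ∎

In this range of times, a window that is small compared with $t$ and still resolves the ramp exists exactly when $t\gg N^{2/3}$. The failure of time averaging found in [1] thus holds up to that scale, and can be overcome well before the plateau.

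### 2.3 The GUE before the time $N^{2/3}$

At earlier times no other statistic does better. Such a statement needs discrete sampling, because $C$ is analytic and exact knowledge of it on an interval determines it at all times. Let $S_{\rm d}(t)=|\mathbb EZ_t|^2/N^2$ be the disconnected SFF, which depends only on the mean density of states.

**Theorem 3.** *In the GUE, let $\sqrt N\le T=o(N^{2/3})$. The vector $(N\Gamma(t))$, indexed by the integers from the dip time $\sqrt N$ to $T$, is at total variation distance $o(1)$ from the centred Gaussian vector with covariance $\Sigma^0_{st}=S_{\rm d}(s-t)$.*

*Proof.* One has $\mathbb EZ_u=e^{-x/2}L^{(1)}_{N-1}(x)$ with $x=u^2/N$ [22]. The Laguerre bound [23]

$$
\sqrt{x/N}\,e^{-x/2}|L^{(1)}_{N-1}(x)|\le K(Nx)^{-1/4},\qquad 1/N\le x\le N,
$$

gives $S_{\rm d}(u)\le Ku^{-3}$ for $1\le u\le N$.

The levels are determinantal, with kernel the projection $\Pi$ onto the first $N$ scaled Hermite functions. By the three-term recurrence, $[\Pi,E]$ has trace norm $2$. Duhamel's formula then gives

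$$
\mathrm{Var}Z_u=\|(1-\Pi)e^{iuE}\Pi\|_{\rm HS}^2\le\|[\Pi,e^{iuE}]\|_1\le2u .
$$

A real linear statistic $F=\sum g(E_j)$ with $|g|\le1$ obeys $\log\mathbb Ee^{s(F-\mathbb EF)}\le Ks^2\,\mathrm{Var}F$ for $|s|\le1/3$ [24]. Hence $\mathbb E|Z_u-\mathbb EZ_u|^4\le Ku^2$ for $u\ge1$. For $1\le u\le2T$ we obtain

$$
\mathbb E\big(S(u)-S_{\rm d}(u)\big)^2\le K\Big(\frac1{u^2N^2}+\frac{u^2}{N^4}\Big),
$$

and $\mathbb ES(u)^2\le Ku^2/N^4$ if also $u\ge\sqrt N$. The last two terms of Eq. (2) are $O(\sqrt{S(s)S(t)})$. Summing over the sampled times,

$$
\mathbb E\sum_t(NS(t))^2\le\frac{KT^3}{N^2}\to0,\qquad \mathbb E\|\Sigma-\Sigma^0\|_{\rm HS}^2\le K\Big(\frac T{N^2}+\frac{T^4}{N^4}\Big)\to0 .
$$

Finally, $\Sigma^0$ is a Toeplitz matrix with symbol $\sum_{|u|\le T}S_{\rm d}(u)e^{iu\theta}$. By dominated convergence and Poisson summation, the symbol tends uniformly to $2\pi\sum_m(p*p)(\theta+2\pi m)$. This is bounded below because $p*p>0$ on $(-4,4)$. So $\Sigma^0\ge cI$, and we conclude by applying Theorem 1 and Eq. (5) conditionally on the levels. ∎

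## 3 Random Floquet evolutions

We now read the $E_j$ as the eigenphases of a unitary matrix with Haar eigenvectors, so that time is naturally an integer. We call $(N\Gamma(t))_{1\le t\le T}$ the *record*.

### 3.1 The SFF plus white noise

**Corollary 4.** *For any fixed spectrum, the record is within total variation distance $K(T\log N/N+\rho)$ of $\big(NS(t)+\sqrt{2/\beta}\,\xi_t\big)_{t\le T}$. Here the $\xi_t$ are independent standard Gaussians and $\rho^2=T\sum_{u=1}^{2T}S(u)^2$.*

*Proof.* Equation (2) and the Cauchy–Schwarz inequality give $\|\Sigma-\frac2\beta I\|_{\rm HS}\le K\rho$. The vector $(bS(t))$ has norm at most $\rho$. We may assume that $\rho$ is small, and then apply Theorem 1 with $\lambda=1/2$ and Eq. (5). ∎

If $\mathbb E|Z_u|^4=O(u^2)$ for $u\le 2T$, the record is therefore asymptotically pure white noise when $T\ll N^{2/3}$. This includes the Circular Orthogonal Ensemble [25].

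### 3.2 The law of the record in the CUE

From now on $\beta=2$.

**Theorem 5.** *In the CUE, the record is within total variation distance $KT\log N/N$ of the vector $(\xi_t+ty_t/N)_{t\le T}$ of Eq. (1).*

The range $T\ll N/\log N$ covers the whole ramp up to a logarithmic factor.

We must replace the $Z_t$ by independent Gaussians beyond the range of [13]. The white noise makes the relevant test functions entire, and for those the following integration by parts suffices. Write $v(x)=(e^{itx},e^{-itx})_{t\le T}\in\mathbb C^{2T}$ and $Z=\sum_jv(E_j)=(Z_t,\bar Z_t)_{t\le T}$. Let $\partial_k$ and $\bar\partial_k$ be the derivatives in the slots of $Z_k$ and $\bar Z_k$.

**Lemma.** *Let $F$ be entire on $\mathbb C^{2T}$. Let $B(q)$ be the supremum of $|F(q-v(x)+v(y))|$ over $|\mathrm{Im}\,x|,|\mathrm{Im}\,y|\le2/T$. In the CUE, for $1\le k\le T\le N/4$,*

$$
\big|\mathbb E[\bar Z_kF(Z)]-k\,\mathbb E[\partial_kF(Z)]\big|\le KNT^3e^{-N/(4T)}\big(\mathbb EB(Z)^2\big)^{1/2}.
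$$

*Proof.* All angular integrals are normalised. The eigenphases have density $|\Omega|^2$, where $\Omega$ is the Slater determinant of the modes $\psi_j(x)=e^{ijx}$, $0\le j<N$. Call their span $\mathcal P$. For a one-particle operator $M$, let $\widehat M$ be the sum of its actions on the $N$ variables. If $M\mathcal P\subset\mathcal P$, then

$$
\widehat M\Omega=\mathrm{Tr}(M|_{\mathcal P})\,\Omega. \tag{6}
$$

Let $\Pi$ now project onto the modes $j\ge n_0=\lfloor N/2\rfloor$, and take $M=\Pi e^{-ikx}$. Both $M$ and $e^{ikx}(1-\Pi)$ preserve $\mathcal P$ and have zero trace there. So $\widehat M\Omega=0$ and $\widehat M^\dagger\Omega=Z_k\Omega$, which gives

$$
\mathbb E[\bar Z_kF(Z)]=\int\bar\Omega\;[\widehat M,F(Z)]\,\Omega. \tag{7}
$$

If a smooth function $g$ vanishes at $x$, summing the geometric series shows that

$$
(Mg)(x)=\int \frac{e^{in_0(x-y)}e^{-iky}}{1-e^{i(x-y)}}\,g(y)\,dy.
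$$

Moving one particle from $x$ to $y$ changes $Z$ to $Z-v(x)+v(y)$. Therefore, at any configuration where $Z=q$, the function $[\widehat M,F(Z)]\Omega$ takes the same value as $\widehat M_q\Omega$. Here $M_q$ has kernel $e^{in_0(x-y)}R_q(x,y)$, with

$$
R_q(x,y)=e^{-iky}\,\frac{F(q-v(x)+v(y))-F(q)}{1-e^{i(x-y)}}=\sum_{m,m'}c_{mm'}e^{imx-im'y}.
$$

The function $R_q$ is entire and periodic. On the diagonal it equals $e^{-ikx}\sum_tt\,(e^{itx}\partial_t-e^{-itx}\bar\partial_t)F(q)$, so

$$
\sum_mc_{mm}=\int R_q(x,x)\,dx=k\,\partial_kF(q).
$$

To bound $c_{mm'}$, shift the contours in the favourable directions to $|\mathrm{Im}\,x|=2/T$ and $|\mathrm{Im}\,y|=1/T$. There the denominator has modulus at least $1/(2T)$. This gives $|c_{mm'}|\le KTB(q)e^{-(|m|+|m'|)/T}$, and hence

$$
\eta(q):=\sum_{\max(|m|,|m'|)>N/4}|c_{mm'}|\le KT^3e^{-N/(4T)}B(q).
$$

The part of $M_q$ with $|m|,|m'|\le N/4$ preserves $\mathcal P$, so Eq. (6) applies to it. The rest has kernel bounded by $\eta(q)$. Thus, pointwise,

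$$
\big|\widehat M_q\Omega-k\,\partial_kF(q)\,\Omega\big|\le\eta(q)\Big(|\Omega|+\sum_{j=1}^N\int|\Omega|\,dE_j\Big).
$$

The bracket has $L^2$ norm at most $N+1$. Set $q=Z$, insert this in Eq. (7), and use the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 5.* We may assume $T\le N/(24\log N)$. Expanding power sums in Schur functions [26] gives, for all $t,j\ge1$,

$$
\mathbb E|Z_t|^{2j}\le t^jj!. \tag{8}
$$

Indeed, the right side is the sum of the squared irreducible characters of the symmetric group on the class $(t^j)$, and the left side keeps only the diagrams with at most $N$ rows. In Corollary 4 we therefore have $\mathbb E\rho\le KT^2/N^2$.

Let $G_t$ be independent circular complex Gaussians with $\mathbb E|G_t|^2=t$, so that $|G_t|^2$ has the law of $ty_t$. For real $\varphi$ with $|\varphi|\le1$, put $g(x)=\mathbb E\varphi(x+\xi)$ and

$$
F(u)=g(u_1\bar u_1/N,\dots,u_T\bar u_T/N).
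$$

It remains to compare $\mathbb EF(Z)$ with $\mathbb EF(G)$. Along $u=Z\cos\phi+G\sin\phi$,

$$
\frac d{d\phi}\mathbb EF(u)=2\,\mathrm{Re}\sum_k\mathbb E\big[(\bar G_k\cos\phi-\bar Z_k\sin\phi)\,\bar\partial_kF(u)\big].
$$

By Gaussian integration by parts, the $G_k$ term is $k\sin\phi\cos\phi\;\mathbb E\,\partial_k\bar\partial_kF$. The $Z_k$ term cancels it, up to the error of the Lemma applied at fixed $G$ to $q\mapsto(\bar\partial_kF)(q\cos\phi+G\sin\phi)$.

To bound that error, note that $\bar\partial_kF=(u_k/N)\,\partial_kg$. The function $g$ is entire, and for real $x,x'$

$$
|\partial_kg(x+ix')|\le(1+|x'|)e^{|x'|^2/2}.
$$

The shifts in the definition of $B$ move each $u_t$ and $\bar u_t$ by at most $2e^2$. They produce an imaginary part with $|x'|^2\le K\sum_t(1+|u_t|^2)/N^2$. Therefore

$$
B^2\le K\exp\Big(\frac K{N^2}\sum_{t\le T}\big(|Z_t|^2+|G_t|^2\big)\Big).
$$

Jensen's inequality over $t$ and Eq. (8) give $\mathbb EB^2\le K(1-KT^2/N^2)^{-2}=O(1)$. Summing over $k$ and integrating over $\phi$, the total error is at most $KNT^4e^{-N/(4T)}\le K/N$. ∎

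### 3.3 Characteristic time scales

To say which features of the SFF can be seen, we compare the CUE with spectra that lack them. Fix a compactly supported probability law $\nu$ on $[0,\infty)$, and let $T_*=\lfloor N/\log^2N\rfloor$. A *$\nu$-ensemble* is a random unitary matrix with Haar eigenvectors, independent of its levels, such that

$$
\big||Z_t|^2-t\,y_t\big|\le1\quad\text{for }1\le t\le T_*,
$$

where the $y_t$ are independent with law $\nu$.

Such ensembles exist. Given the $y_t$ and signs $s_t$, consider

$$
\varrho(\theta)=1+\frac2N\sum_{t\le T_*}s_t\sqrt{ty_t}\cos t\theta .
$$

For random signs and any point of the strip $|\mathrm{Im}\,\theta|\le1/T_*$, Hoeffding's inequality bounds the probability of $|\varrho-1|>1/4$ by $4e^{-c\log^4N}$. A net of polynomial size then provides signs for which $|\varrho-1|\le1/2$ on the whole strip.

Put $\Theta(\theta)=\int_0^\theta\varrho$ and $E_j=\Theta^{-1}(2\pi j/N)$. Poisson summation gives

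$$
Z_t=\frac N{2\pi}\sum_{m\in\mathbb Z}\int_0^{2\pi}e^{it\theta+imN\Theta(\theta)}\varrho(\theta)\,d\theta .
$$

The term $m=0$ is $s_t\sqrt{ty_t}$. Shifting the contour to $\mathrm{Im}\,\theta=\mathrm{sgn}(m)/T_*$ bounds each other term by $KNe^{-|m|N/(2T_*)}$. Their sum is smaller than any power of $N$, as required.

**Theorem 6.** *Let $k\ge1$ be the first order at which $d=\int y^kd\nu-k!$ is non-zero. Suppose that $T/N^{2k/(2k+1)}\to x\in[0,\infty]$. Then the total variation distance between the records of the CUE and of a $\nu$-ensemble tends to*

$$
\mathrm{erf}\Big(\frac{\sigma}{\sqrt8}\Big),\qquad \sigma^2=\frac{d^2\,x^{2k+1}}{(2k+1)\,k!}. \tag{9}
$$

*For $0<x<\infty$, the limit is attained by a threshold test on*

$$
D_k=\sum_{t\le T}(t/N)^k\,\mathrm{He}_k\big(N\Gamma(t)\big),
$$

*where $\mathrm{He}_k$ is the monic Hermite polynomial for the standard Gaussian weight.*

*Proof.* The distance is non-decreasing in $T$, so it suffices to take $0<x<\infty$. By Theorem 5 and Corollary 4, both records may be replaced by independent variables $\xi_t+my_t$ with $m=t/N\le N^{-c}$. The $y_t$ are exponential for the CUE and have law $\nu$ otherwise.

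We condition each coordinate to lie in $[-\log N,\log N]$. This changes the normalisations by less than any power of $N$. On this interval, Taylor's formula gives the density relative to a standard Gaussian as

$$
\mathbb E\,e^{muy-m^2y^2/2}=\sum_{j=0}^k\frac{m^j\,\mathbb Ey^j}{j!}\,\mathrm{He}_j(u)+O\big((m\log N)^{k+1}\big).
$$

The terms with $j<k$ agree for the two laws. The likelihood ratio of coordinate $t$ is thus $1+\delta_t$, where

$$
\delta_t=\frac{d\,m^k}{k!}\,\mathrm{He}_k(u)+O\big((m\log N)^{k+1}\big).
$$

Under the product law for the CUE, the $\delta_t$ are independent, centred and uniformly $o(1)$. Since $\mathbb E\,\mathrm{He}_k(\xi)^2=k!$, we have $\sum_t\mathbb E\delta_t^2\to\sigma^2$. By Lindeberg's theorem and the law of large numbers for $\sum_t\delta_t^2$, the log-likelihood ratio $\Lambda=\sum_t\log(1+\delta_t)$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The distance equals $\mathbb E(1-e^\Lambda)_+$, which gives Eq. (9).

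For the last claim, put $J=x^{2k+1}/(2k+1)$ and recall that $\mathbb E\,\mathrm{He}_k(\xi+s)=s^k$. Under either product law, Lyapunov's theorem gives

$$
D_k\longrightarrow\mathcal N(J\,\mathbb Ey^k,\;k!\,J).
$$

The two limits are $\sigma$ standard deviations apart, so a threshold at their midpoint attains Eq. (9). ∎

The first three cases are as follows.

| $\nu$ | Spectrum compared with the CUE | Time scale | Limiting distance |
|---|---|---|---|
| $\delta_0$ | equally spaced levels, no ramp | $N^{2/3}$ | $\mathrm{erf}\sqrt{x^3/24}$ |
| $\delta_1$ | exact ramp, no erratic oscillations | $N^{4/5}$ | $\mathrm{erf}\sqrt{x^5/80}$ |
| $\frac12(\delta_0+\delta_2)$ | correct mean and variance of the SFF | $N^{6/7}$ | $\mathrm{erf}\sqrt{x^7/84}$ |

Every $k$ occurs. The point $(1!,\dots,k!)$ is interior to the convex hull of $\{(y,\dots,y^k):y\ge0\}$. After a small change of its last coordinate, it is therefore the moment vector of a finitely supported law.

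For $k=1$ the optimal test is a linearly weighted time average. By Theorem 5, $D_1$ divided by $T^3/(3N^2)$ tends to $1$ in probability in the CUE whenever $N^{2/3}\ll T\ll N/\log N$. By Corollary 4, it tends to $0$ for equally spaced levels.

### 3.4 Observables with an ETH profile

In the ETH, the size of a matrix element is modulated by a smooth function of the frequency [27]. We model this by

$$
A^f_{ij}=f(E_i-E_j)A_{ij},\qquad f(\omega)^2=\sum_{|s|\le R}c_se^{is\omega},
$$

where $f$ is fixed, even and strictly positive. The coefficients $c_s$ describe a relaxation lasting $R$ periods. The correlation function becomes $C^f(t)=\sum_sc_sC(t+s)$, an exact version of the convolution structure found in [1].

**Corollary 7.** *In this model the limit (9) also holds for the record $(NC^f(t))_{1\le t\le T}$. In particular, it does not depend on $f$.*

*Proof.* Again we may take $0<x<\infty$. Since $C$ is even and $C(0)=1$, the new record is a function of the old one up to time $T+R$. This gives the upper bound.

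For the lower bound, the Fourier coefficients $c'_s$ of $1/f^2$ decay exponentially, and $C(t)=\sum_sc'_sC^f(t+s)$. Truncating at $|s|\le R'=\lceil\log^2N\rceil$ recovers $C(t)$ for $R'<t\le T-R'$, with error $O(e^{-cR'})$. Restricting $D_k$ to these times does not change its limiting laws, and the reconstruction error changes it by at most $N^Ke^{-cR'}\to0$. ∎

## 4 Summary and Conclusions

We have determined when one correlation function carries information on level statistics, in models with Haar eigenvectors. The main findings are:

- At fixed spectrum, $o(N/\log N)$ uniformly non-degenerate readings are asymptotically jointly Gaussian, with mean set by the SFF and covariance (2).
- In the GOE and the GUE, for $1\ll\ell\ll t\le N^{1-\varepsilon}$, a time average resolves the ramp exactly when $\ell t^2\gg N^2$. In the GUE, the integer-time readings from the dip to $o(N^{2/3})$ are asymptotically described by the mean density of states alone.
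- In the CUE, the record has the product law (1). Against $\nu$-ensembles, the $k$-th moment of the SFF becomes visible at $N^{2k/(2k+1)}$, with the crossover (9).

All proofs use the Haar distribution of the eigenvectors, so they do not apply to the spin glasses simulated in [1]. Corollary 7 suggests that the same exponents hold in many-body systems for observables whose average is independent of energy, but this remains a conjecture. It is also open whether multi-time correlation functions, which offer many more readings within a given time, can reveal the ramp before $N^{2/3}$.
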